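# How Much Interpolation Can Improve Quadratic Barrier Certificates: Symmetric Safety Problems for Linear Systems with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation-inspired barrier certificates of Oumer, Murali and Zamani bound the failure probability of a stochastic system using $\ell+1$ functions in place of one. We ask for the largest factor by which they can lower the bound of the best standard certificate in the same template. We answer this for quadratic templates and linear systems on $\mathbb R^n$ with square-integrable multiplicative noise, when the initial set is symmetric about the origin and the unsafe set is $\{x:x^\top Qx\ge1\}$ with $Q\succeq0$. With the published probability bound, the largest factor over all dimensions lies between $(1+G_{\ell-1})^2$ and $(1+G_{\ell-1})^2+1$, where $G_{\ell-1}\sim\pi^{-1}\ln\ell$ is Landau's constant. With the stronger bound that Ville's inequality gives for the same certificates, the largest factor is $\Theta(n\min\{n,\ln(1+\ell/n)\})$. It never exceeds $100n^2$, and this ceiling also holds for the union bounds of $k$-induction. The main step is a matrix theorem that replaces a time-varying quadratic supermartingale by a time-invariant one, with a loss that depends only on the dimension.

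## 1. Introduction

A barrier certificate for a stochastic system is a nonnegative function that is small on the initial states, is at least one on the unsafe states, and does not increase in expectation [2, 3]. Its initial value bounds the probability of ever reaching an unsafe state. In practice the function is drawn from a fixed template, and the bound can be far from the truth.

Oumer, Murali and Zamani [1] proposed keeping the template and using more functions. Their interpolation-inspired barrier certificate (IBC) has a separate function for each of the first $\ell$ time steps, followed by a supermartingale. They also combine this idea with $k$-induction. Their computed examples show that the bound can improve as $\ell$ grows, but not how far the improvement can go.

We study this question for linear dynamics with multiplicative noise and templates of degree two. The initial set is symmetric, and the safe set is a centered ellipsoid, possibly degenerate. Without restrictions of this kind the improvement can be infinite for trivial reasons (Example 1). The *gain* of a method is the largest factor by which it lowers the failure bound of the best standard certificate.

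**Contributions.** In this setting we prove the following.

1. With the probability bound of [1], the gain of IBCs of length $\ell\ge1$ is at most $(1+G_{\ell-1})^2+1$, where
$$G_N=\sum_{j=0}^{N}\binom{2j}{j}^2 16^{-j}\sim\frac{\ln N}{\pi}.$$
A system of dimension $\ell+1$ has gain at least $(1+G_{\ell-1})^2$ (Theorems 2 and 4).
2. If the sum in that bound is replaced by a maximum, which is also sound, the gain is within absolute constant factors of
$$n\min\{n,\ln(1+\ell/n)\}$$
for all $n,\ell\ge1$ (Theorems 2 and 5). It is thus linear in $\ell$ up to $\ell\approx n$, then logarithmic, and it saturates when $\ell$ is exponential in $n$.
3. The ceiling $100n^2$ also holds for the union bounds of $k$-inductive certificates and of their combinations with interpolation, for all $k$ and $\ell$ (Theorem 3).

The upper bounds follow from one theorem on completely positive maps (Theorem 1).

**Related works.** Stochastic $k$-induction is due to Anand et al. [4]. Mazouz, Laurenti and Lahijanian [5] observe that Boole's inequality makes the bound of [1] conservative, and they compare it numerically with time-varying certificates over finite horizons. The supermartingale argument behind the maximum bound is classical [3], and we do not claim it.

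Without noise, and with no limit on $\ell$, our question becomes that of the conservatism of invariant ellipsoids for transient peaks [6]. Feron [7] gave systems for which this conservatism tends to $2n-1$ in amplitude; see [8, Example 2]. The recent paper [9] gives sharp bounds for the peaks of matrix powers and exponentials. We therefore claim no novelty for the order $n^2$ in the noise-free case.

The new results are the ceiling under arbitrary multiplicative noise and the sharp dependence on $\ell$. The noise requires a different argument, because the peak of the second moment no longer controls the best invariant form (Example 2).

Several tools are borrowed. The factorization in Section 3.1 is the "lurking isometry" argument of realization theory; see [11] for its noncommutative form. Lemma 3 takes the place of the Hankel singular value estimate of Boyd and Doyle [10]. The kernel in Section 3.4 and the extremal function in Section 5.1 are Landau's [12]. Section 5.2 combines lacunary Blaschke products [13] with oscillatory integral estimates for powers of Blaschke factors, as in [14].

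**Organization.** Section 2 defines the problem and the gain. Section 3 proves the matrix theorem, and Section 4 applies it to certificates. Section 5 constructs systems that match the upper bounds for IBCs.

## 2. Preliminaries

We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For an $n\times n$ matrix $P\succeq0$ and a real or complex matrix $X$ with $n$ rows, let $\|X\|_P=\|P^{1/2}X\|_F$. This is a seminorm, and $\|XK\|_P\le\|X\|_P\|K\|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. A function is *quadratic* if it is a polynomial of degree at most two.

### 2.1. Stochastic Linear Systems

**Definition 1.** A *symmetric linear safety problem* of dimension $n$ consists of

- a system $x(t+1)=A(w(t))x(t)$ on $\mathbb R^n$, where the $w(t)$ are i.i.d. and $\mathbb E\|A(w)\|^2<\infty$;
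- a nonempty initial set with $\mathcal X_0=-\mathcal X_0$;
- an unsafe set $\mathcal X_u=\{x:x^\top Qx\ge1\}$, where $Q\succeq0$.

Expanding the entries of $A(w)$ in an orthonormal basis of their span in $L^2$ gives real matrices $A_1,\dots,A_m$ with
$$\Phi(P):=\mathbb E[A(w)^\top PA(w)]=\sum_{i=1}^mA_i^\top PA_i .$$

### 2.2. Barrier Certificates

**Definition 2 (IBC [1]).** Let $0\le\gamma\le1$ and $\alpha_0,\dots,\alpha_{\ell-1}>0$. Nonnegative functions $\mathcal B_0,\dots,\mathcal B_\ell$ on $\mathbb R^n$ form an *IBC of length $\ell$* if, with $\mathcal B_{\ell+1}=\mathcal B_\ell$ and $\alpha_\ell=1$,
$$\begin{aligned}
&\mathcal B_0(x)\le\gamma&&\forall x\in\mathcal X_0,\\
&\mathcal B_t(x)\ge1&&\forall x\in\mathcal X_u,\ 0\le t\le\ell,\\
&\mathbb E[\mathcal B_{t+1}(A(w)x)]\le\alpha_t\mathcal B_t(x)&&\forall x\notin\mathcal X_u,\ 0\le t\le\ell.
\end{aligned}$$
A *standard barrier certificate* is an IBC of length $0$.

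Put $a_0=1$ and $a_t=\alpha_0\cdots\alpha_{t-1}$. For $\ell\ge1$, the failure bound in [1, Section 3.1] is the *sum bound* $\gamma\sum_{t=0}^\ell a_t$.

The *maximum bound* $\gamma\max_ta_t$ is also valid. Indeed, the process $\mathcal B_{t\wedge\ell}(x(t))/a_{t\wedge\ell}$, stopped at the first visit to $\mathcal X_u$, is a nonnegative supermartingale. It is at least $1/\max_ta_t$ at that visit, so Ville's inequality applies.

**Definition 3 (Gain).** For a given problem, let $p_0$ be the infimum of $\gamma$ over quadratic standard certificates. Let $p_\ell^{\rm sum}$ and $p_\ell^{\max}$ be the infima of the two bounds over quadratic IBCs of length $\ell$, with the $\alpha_t$ free. For $\bullet\in\{\mathrm{sum},\max\}$, the *gain* $\Gamma^\bullet(n,\ell)$ is the least $\Gamma\in[0,\infty]$ such that
$$p_0\le\Gamma\,p_\ell^\bullet$$
for every symmetric linear safety problem of dimension at most $n$.

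The constant function $1$ shows that $p_0\le1$. The next example shows why we restrict the initial set and the degree.

**Example 1.** Let $x(t+1)=0$ on $\mathbb R$ and $\mathcal X_u=\{|x|\ge1\}$.

For $\mathcal X_0=\{1/2\}$, the functions $\mathcal B_0=(2x-1)^2$ and $\mathcal B_1=x^2$ form an IBC with $\gamma=0$. A standard certificate has a local minimum at $0$. If it is quadratic, it therefore equals $c+c'x^2$ with $c,c'\ge0$ and $c+c'\ge1$, so $\gamma\ge1/4$.

For $\mathcal X_0=\{\pm1/2\}$ and degree four, $\mathcal B_0=(4x^2-1)^2$ again gives $\gamma=0$. The even part of a standard certificate has nonnegative coefficients with sum at least $1$, so $\gamma\ge1/16$.

## 3. Merging a Chain into One Invariant Matrix

Here we prove the matrix statement behind all of our upper bounds.

**Definition 4.** A *chain* is a sequence of $n\times n$ matrices $P_t\succeq0$, $t\ge0$, with $\Phi(P_{t+1})\preceq P_t$. It has *length* $\ell$ if $P_t=P_\ell$ for all $t\ge\ell$. A matrix $P\succeq0$ is *invariant* if $\Phi(P)\preceq P$.

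**Theorem 1 (Chains can be merged).** *Let $(P_t)$ be a chain and let $Q\succeq0$. In each of the following cases there is an invariant $P$ with $Q\preceq P\preceq\kappa P_0$.*

*(a) $Q\preceq P_t$ for all $t$, and $\kappa=100n^2$.*

*(b) $Q\preceq P_t$ for all $t$, the chain has length $\ell\ge1$, and $\kappa=60\,n\ln(1+\ell/n)$.*

*(c) The chain has length $\ell\ge1$, $Q\preceq a_tP_t$ for some $a_0,\dots,a_\ell>0$, and $\kappa=\big((1+G_{\ell-1})^2+1\big)\sum_{t=0}^\ell a_t$.*

The hypothesis of (a) implies $\Phi^t(Q)\preceq P_0$ for all $t$. Results on deterministic peaks start from a condition of this weaker kind. With noise, it is not enough.

**Example 2.** Let $x_1(t+1)=w(t)x_2(t)$ and $x_2(t+1)=x_2(t)$, where $w$ has mean $0$ and variance $1$. For $Q=\operatorname{diag}(1,0)$ we have $\Phi^t(Q)\preceq I$ for all $t$. However, $\Phi(P)_{22}=P_{11}+P_{22}$, so every invariant $P$ has $P_{11}=0$. No invariant matrix dominates $Q$.

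We begin the proof of Theorem 1 with a reduction. Suppose the conclusion holds with each $A_i$ replaced by $\theta A_i$, for every $0<\theta<1$. Since $\{P:Q\preceq P\preceq\kappa P_0\}$ is compact, it then holds for $\theta=1$. For the rest of this section we may therefore assume that
$$\Phi(P_{t+1})\preceq\theta^2P_t\quad\text{for all }t,\text{ with some }\theta<1. \tag{1}$$

### 3.1. The Dual Problem

**Lemma 1.** *Suppose that $\operatorname{tr}(Q\rho)\le\kappa\operatorname{tr}(P_0\mu)$ whenever $\rho,\nu,\mu\succeq0$ satisfy*
$$\rho+\nu=\mu+\sum_iA_i\nu A_i^\top. \tag{2}$$
*Then there is an invariant $P$ with $Q\preceq P\preceq\kappa P_0$.*

*Proof.* Fix $\varepsilon>0$ and consider the affine space of triples
$$\big(P-Q+\varepsilon I,\ \ P-\Phi(P)+\varepsilon I,\ \ \kappa P_0-P+\varepsilon I\big),\qquad P=P^\top.$$
Suppose it contains no triple of positive definite matrices. By separation, some nonzero positive semidefinite triple $(\rho,\nu,\mu)$ defines a functional that is nonpositive on this space, and hence constant on it. Constancy is (2). The value at $P=0$ gives
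$$\kappa\operatorname{tr}(P_0\mu)-\operatorname{tr}(Q\rho)+\varepsilon\operatorname{tr}(\rho+\nu+\mu)\le0,$$
which contradicts the hypothesis. So a positive definite triple exists for each $\varepsilon$. The corresponding matrices $P$ stay bounded as $\varepsilon\to0$, and any limit point has the required properties. ∎

Fix a solution of (2), and put $r=\rho^{1/2}$, $S=\nu^{1/2}$ and $b=\mu^{1/2}$. We must show that $\|r\|_Q^2\le\kappa\|b\|_{P_0}^2$.

For a matrix $X$ with $n$ rows, write $\mathcal AX=[A_1X\ \cdots\ A_mX]$, so that $\|\mathcal AX\|_P=\|X\|_{\Phi(P)}$. Equation (2) says that $X=[r\ \ S]$ and $Y=[b\ \ \mathcal AS]$ satisfy $XX^\top=YY^\top$. Taking $U=Y^+X$, where $Y^+$ is the pseudoinverse, gives
$$[r\ \ S]=[b\ \ \mathcal AS]\,U,\qquad U=\begin{pmatrix}D&E\\C&F\end{pmatrix},\qquad\|U\|\le1. \tag{3}$$
The matrix $F$ is a column of $n\times n$ blocks $F_1,\dots,F_m$. We unroll (3) by setting
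$$[r_0\ \ S_0]=[b\ \ 0]\,U,\qquad[r_t\ \ S_t]=[0\ \ \mathcal AS_{t-1}]\,U\quad(t\ge1). \tag{4}$$
Finally, define
$$e_{-1}=\|b\|_{P_0}^2,\qquad e_t=\|S_t\|_{P_t}^2,\qquad\Psi(Z)=\sum_iF_i^\top ZF_i,\qquad Z_t=\Psi^t(E^\top E).$$

**Lemma 2.** *The series $\sum_tr_t$ converges to $r$ in the seminorm $\|\cdot\|_Q$. Moreover, for all $t\ge0$,*
$$\|r_t\|_{P_t}^2\le e_{t-1}-e_t,\qquad e_t\le\|Z_t\|\,e_{-1},\qquad\Psi(I)\preceq I,\qquad\sum_{s\ge0}Z_s\preceq I.$$

*Proof.* Let $\mathcal TX=(\mathcal AX)F$. Then $S=S_0+\mathcal TS$ and $S_t=\mathcal T^tS_0$, so
$$r-\sum_{t\le N}r_t=(\mathcal A\mathcal T^NS)\,C .$$
The $Q$-seminorm of this remainder is at most $\|S\|_{\Phi^{N+1}(Q)}$. In each case of Theorem 1 there is a constant $a$ with $Q\preceq aP_t$ for all $t$. By (1), $\Phi^t(Q)\preceq a\theta^{2t}P_0$, so the remainder tends to zero.

For $t\ge1$, equation (4) gives
$$\|r_t\|_{P_t}^2+e_t\le\|\mathcal AS_{t-1}\|_{P_t}^2=\|S_{t-1}\|^2_{\Phi(P_t)}\le e_{t-1}.$$
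For $t=0$ the same inequality follows directly from (4).

Next, $S_t=(\mathcal A^tb)O_t$, where $O_0=E$ and $O_{t+1}=(I_m\otimes O_t)F$. By induction $O_t^\top O_t=Z_t$. Hence $e_t\le\|Z_t\|\,\|b\|^2_{\Phi^t(P_t)}\le\|Z_t\|e_{-1}$.

Since $\|U\|\le1$, we have $Z_0+\Psi(I)=E^\top E+F^\top F\preceq I$. Applying $\Psi^s$ and summing gives $\sum_{s<N}Z_s\preceq I-\Psi^N(I)\preceq I$. ∎

If $e_{-1}=0$, Lemma 2 gives $\|r\|_Q=0$. Otherwise we rescale $(\rho,\nu,\mu)$, and from now on $e_{-1}=1$.

### 3.2. Counting Time Scales

Lemma 2 gives $\sum_t\|Z_t\|\le n$. For part (a) we need more, namely a bound on a sum of square roots over dyadic time scales. The map $\Psi$ acts on a space of dimension of order $n^2$, but its positivity keeps this sum linear in $n$.

**Lemma 3.** *We have $\displaystyle\sum_{j\ge2}\sqrt{2^j\|Z_{2^j}\|}\le7.5\,n$.*

*Proof.* Let $q=(\sqrt5-1)/2$, so that $q(1+q)=1$. Put $\Sigma_N=\sum_{t<N}Z_t\preceq I$. Fix $N\ge1$ and set
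$$\Sigma=\Sigma_{2N},\qquad\Delta=\Sigma_{2N}-\Sigma_N=\Psi^N(\Sigma_N),\qquad\delta=\delta_N=\operatorname{tr}(\Sigma^{-q}\Delta).$$
Negative powers are taken on the range of $\Sigma$. We use three facts.

1. If $0\preceq Y\preceq\Sigma$, then $Y\preceq\operatorname{tr}(\Sigma^{-q}Y)\,\Sigma^q$. This holds because the norm of $\Sigma^{-q/2}Y\Sigma^{-q/2}$ is at most its trace.
2. The map $\Psi$ does not increase the norm of a positive semidefinite matrix, because $\Psi(I)\preceq I$.
3. $\|\Psi^t(\Sigma^q)\|\le\|\Psi^t(\Sigma)\|^q$. Indeed, concavity of $x^q$ gives $\Sigma^q\preceq q\lambda^{q-1}\Sigma+(1-q)\lambda^qI$ for every $\lambda>0$. Apply $\Psi^t$ and let $\lambda$ decrease to $\|\Psi^t(\Sigma)\|$.

By Fact 1, $\Delta\preceq\delta\Sigma^q$, and so $\|\Delta\|\le\delta$. Since $\Psi^N(\Sigma)=\Delta+\Psi^N(\Delta)$, Fact 2 gives $\|\Psi^N(\Sigma)\|\le2\delta$. Fact 3 then gives $\|\Psi^N(\Delta)\|\le\delta(2\delta)^q$. Therefore
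$$\|\Psi^{2N}(\Sigma)\|=\|\Psi^N(\Delta)+\Psi^{2N}(\Delta)\|\le(2\delta)^{1+q}.$$
Some $s$ with $N\le s<2N$ has $\operatorname{tr}(\Sigma^{-q}Z_s)\le\delta/N$, and so $Z_s\preceq(\delta/N)\Sigma^q$. By Facts 2 and 3,
$$\|Z_{4N}\|\le\|\Psi^{2N}(Z_s)\|\le\frac\delta N(2\delta)^{q(1+q)}=\frac{2\delta_N^2}{N}. \tag{5}$$

It remains to sum the $\delta_N$. Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda>0$. Jensen's inequality and concavity of $x^{1-q}$ give
$$v^\top\Sigma_N^{1-q}v\le(\lambda-v^\top\Delta v)^{1-q}\le\lambda^{1-q}-(1-q)\lambda^{-q}\,v^\top\Delta v .$$
The matrix $\Sigma_N$ vanishes on the kernel of $\Sigma$. Summing over an eigenbasis therefore yields
$$(1-q)\delta_N\le\operatorname{tr}\Sigma_{2N}^{1-q}-\operatorname{tr}\Sigma_N^{1-q}.$$
Over $N=1,2,4,\dots$ the right side telescopes to at most $n$. By (5), $\sqrt{4N\|Z_{4N}\|}\le\sqrt8\,\delta_N$. The sum in the lemma is thus at most $\sqrt8\,n/(1-q)<7.5\,n$. ∎

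### 3.3. Using the Last Matrix of the Chain

Suppose now that the chain has length $\ell$. By (1) and (4), both $\|r_t\|_{P_\ell}$ and $\|S_t\|_{P_\ell}$ are at most $\theta^t\|b\|_{P_\ell}$. Series in the $r_t$ with bounded coefficients therefore converge in this seminorm, and we read them in that sense.

**Lemma 4.** *Let $\omega$ be a complex measure on the unit circle with total variation $\|\omega\|$, and let $\omega_t=\int z^t\,d\omega$. If $\omega_t=0$ for $0\le t<\ell$, then*
$$\Big\|\sum_{t\ge0}\omega_tr_t\Big\|_{P_\ell}\le\|\omega\|.$$

*Proof.* Let $R=P_\ell-\Phi(P_\ell)\succeq0$. For a word $v=i_1\dots i_j$ over $\{1,\dots,m\}$, possibly empty, put $L_v=R^{1/2}A_{i_1}\cdots A_{i_j}$. Since $\Phi^j(P_\ell)\to0$, for every $X$ and $j\ge0$ we have
$$\sum_{|v|\ge j}\|L_vX\|_F^2=\|X\|^2_{\Phi^j(P_\ell)}. \tag{6}$$
For $|z|=1$ define
$$\hat r_v(z)=\sum_{t\ge\max(0,\ell-|v|)}z^tL_vr_t,\qquad\hat S_v(z)=\sum_{t\ge\max(0,\ell-|v|)}z^tL_vS_t .$$
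These families are square summable in $v$, by (6) and Minkowski's inequality. Let $\hat b_v=L_vb$ if $|v|\ge\ell$, and $\hat b_v=0$ otherwise.

Multiply (4) by $z^tL_v$ and sum over $t\ge\max(0,\ell-|v|)$. Since $L_vA_i=L_{vi}$, we get
$$[\hat r_v\ \ \hat S_v]=[\hat b_v\ \ z\hat S_{v1}\ \cdots\ z\hat S_{vm}]\,U.$$
Hence $\|\hat r_v\|_F^2+\|\hat S_v\|_F^2\le\|\hat b_v\|_F^2+\sum_i\|\hat S_{vi}\|_F^2$. When we sum over all words, every $\hat S$ term on the right also occurs on the left. Thus
$$\sum_v\|\hat r_v(z)\|_F^2\le\sum_v\|\hat b_v\|_F^2=\|b\|^2_{\Phi^\ell(P_\ell)}\le1 .$$
The assumption on $\omega$ gives $\int\hat r_v\,d\omega=\sum_{t\ge0}\omega_tL_vr_t$ for every $v$. The claim now follows from Minkowski's integral inequality and (6) with $j=0$. ∎

### 3.4. Proof of Theorem 1

By Lemma 1 it suffices to show that $\|r\|_Q^2\le\kappa$. Write $d_t=e_{t-1}-e_t\ge0$, so that $\sum_td_t\le1$.

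*Part (a).* Lemma 2 gives $\|r\|_Q\le\sum_{t\ge0}\sqrt{d_t}$. By Cauchy–Schwarz, the terms with $t\le4$ contribute at most $\sqrt5$. The terms with $2^j<t\le2^{j+1}$ contribute at most $\sqrt{2^je_{2^j}}\le\sqrt{2^j\|Z_{2^j}\|}$. By Lemma 3,
$$\|r\|_Q\le\sqrt5+7.5\,n\le10\,n .$$

*Part (b).* Let $V$ be the de la Vallée Poussin kernel, with Fourier coefficients $2(1-|t|/2\ell)_+-(1-|t|/\ell)_+$. It is a combination of two Fejér kernels and has $L^1$ norm at most $3$. Let $\omega$ be the unit mass at $1$ minus $V$ times normalized arc length. Then $\|\omega\|\le4$ and $0\le\omega_t\le1$. Also $\omega_t=0$ for $0\le t\le\ell$, and $\omega_t=1$ for $t\ge2\ell$.

Splitting $r_t=(1-\omega_t)r_t+\omega_tr_t$ and applying Lemmas 2 and 4 gives
$$\|r\|_Q\le4+\sum_{t<2\ell}\sqrt{d_t}.$$
Now $\sum_tt\,d_t\le\sum_{t\ge0}e_t\le\sum_t\operatorname{tr}Z_t\le n$, so $\sum_t(1+t/n)d_t\le2$. Put $\Lambda=n\ln(1+\ell/n)\ge\ln2$. By Cauchy–Schwarz,
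$$\Big(\sum_{t<2\ell}\sqrt{d_t}\Big)^2\le2\sum_{t<2\ell}\frac1{1+t/n}\le2+2n\ln(1+2\ell/n)\le2+4\Lambda .$$
Hence $\|r\|_Q^2\le36+8\Lambda\le60\Lambda$.

*Part (c).* Let
$$K(z)=\sum_{j=0}^{\ell-1}\binom{2j}{j}4^{-j}z^j, \tag{7}$$
which is a partial sum of $(1-z)^{-1/2}$. The coefficients of $K^2$ in degrees $0,\dots,\ell-1$ equal $1$, and the mean of $|K|^2$ over the circle is $G_{\ell-1}$.

Let $\omega$ be the unit mass at $1$ minus $z^{1-\ell}K(z)^2$ times normalized arc length. Then $\omega_t=0$ for $0\le t<\ell$, $\omega_t=1$ for $t\ge\ell$, and $\|\omega\|\le1+G_{\ell-1}$. By Lemmas 2 and 4,
$$\|r\|_Q\le\sum_{t<\ell}\sqrt{a_td_t}+\sqrt{a_\ell}\,(1+G_{\ell-1}).$$
Cauchy–Schwarz and $\sum_td_t\le1$ complete the proof. ∎

## 4. Limits of Interpolation and $k$-Induction

### 4.1. Interpolation-Inspired Barrier Certificates

A quadratic IBC may have linear and constant terms, and its expectation condition is imposed only outside $\mathcal X_u$. We first show that neither freedom helps.

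**Lemma 5.** *Consider a quadratic IBC of length $\ell\ge0$ for a symmetric linear safety problem, and suppose that $\gamma\max_ta_t<1$. Then there is a chain of length $\ell$ with $Q\preceq a_tP_t$ for $0\le t\le\ell$ and $x^\top P_0x\le\gamma$ on $\mathcal X_0$.*

*Proof.* The dynamics are odd and both sets are symmetric, so we may replace each $\mathcal B_t$ by its even part. Write $\mathcal B_t(x)/a_t=x^\top R_tx+c_t$, where $R_t\succeq0$ and $c_t\ge0$. Keep $a_t$, $R_t$ and $c_t$ constant for $t\ge\ell$.

The expectation condition at $x=0$ gives $c_{t+1}\le c_t$. Scaling $x$ in the conditions of Definition 2 gives
$$R_t\succeq(1/a_t-c_t)Q,\qquad\Phi(R_{t+1})\preceq R_t+(c_t-c_{t+1})Q .$$
Here we scale $x$ toward the boundary of $\mathcal X_u$ if $x^\top Qx>0$, and to infinity if $x^\top Qx=0$.

Let $a=\max_ta_t$ and $u_t=1-ac_t$. Since $c_t\le c_0\le\gamma$, the $u_t$ are positive and nondecreasing. The first inequality gives $a_tR_t\succeq u_tQ$, and hence $Q\preceq aR_t/u_t$. The second then gives
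$$\Phi(R_{t+1})\preceq R_t+\frac{u_{t+1}-u_t}{a}\,Q\preceq\frac{u_{t+1}}{u_t}R_t .$$
So $P_t=R_t/u_t$ is a chain with $Q\preceq a_tP_t$. On $\mathcal X_0$ we have $x^\top P_0x\le(\gamma-c_0)/(1-ac_0)\le\gamma$. ∎

**Theorem 2 (Upper bounds on the gain).** *For all $n,\ell\ge1$,*
$$\Gamma^{\rm sum}(n,\ell)\le(1+G_{\ell-1})^2+1,\qquad\Gamma^{\max}(n,\ell)\le100\,n\min\{n,\ln(1+\ell/n)\}.$$

*Proof.* Both constants are at least $1$ and are nondecreasing in $n$. Since $p_0\le1$, we need only consider IBCs with $\gamma a<1$, where $a=\max_ta_t$. Take the chain of Lemma 5. For the sum bound, apply Theorem 1(c) to $(P_t)$. For the maximum bound, apply Theorem 1(a) and (b) to $(aP_t)$.

In each case we obtain an invariant $P\succeq Q$ whose quadratic form on $\mathcal X_0$ is at most the stated constant times the IBC bound. If this product is at most $1$, then $x^\top Px$ is the required standard certificate. Otherwise the constant $1$ is. ∎

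### 4.2. Combining Interpolation and $k$-Induction

Every $k$-inductive certificate in [1] provides nonnegative functions $\mathcal B_0,\dots,\mathcal B_{\ell+k-1}$ that are at least $1$ on $\mathcal X_u$ and satisfy
$$\mathbb E[\mathcal B_i(x(k))\mid x(0)=x]\le\mathcal B_i(x)\qquad\forall x\notin\mathcal X_u,\ \ell\le i<\ell+k. \tag{8}$$
Pure $k$-induction is the case $\ell=0$. In the single-function variants the last $k$ functions coincide. The failure bounds in [1] are derived by estimating the union bound
$$\bar p=\sup_{x\in\mathcal X_0}\ \sum_{i<\ell+k}\mathbb E[\mathcal B_i(x(i))\mid x(0)=x].$$

**Theorem 3 ($k$-induction obeys the same ceiling).** *For a symmetric linear safety problem of dimension $n$, any $\ell\ge0$ and $k\ge1$, and any quadratic functions as above, $p_0\le100\,n^2\,\bar p$.*

*Proof.* We may assume $\bar p<1$. Passing to even parts does not increase $\bar p$, so let $\mathcal B_i=x^\top R_ix+c_i$ and $c=\sum_ic_i\le\bar p$. Scaling as in Lemma 5 gives $R_i\succeq(1-c)Q$. By (8), it also gives $\Phi^k(R_i)\preceq R_i$ for $i\ge\ell$.

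Partition the time axis into the sets $T_i=\{i\}$ for $i<\ell$ and $T_i=\{i,i+k,i+2k,\dots\}$ for $\ell\le i<\ell+k$. Let $\tau_i(t)$ be the first element of $T_i$ that is at least $t$. Put
$$P_t=\frac1{1-c}\sum_i\Phi^{\tau_i(t)-t}(R_i),$$
omitting the terms for which $\tau_i(t)$ does not exist.

Each $t$ lies in one set $T_i$, so $P_t\succeq Q$. For this $i$, the matrix $(1-c)(P_t-\Phi(P_{t+1}))$ equals $R_i$ if $i<\ell$, and equals $R_i-\Phi^k(R_i)$ otherwise. So $(P_t)$ is a chain. On $\mathcal X_0$ we have $x^\top P_0x\le(\bar p-c)/(1-c)\le\bar p$. Theorem 1(a) gives the claim. ∎

## 5. Case Studies

We now construct two families that match Theorem 2. Both have the form
$$x(t+1)=w(t)Ax(t),\qquad\mathcal X_0=\{\pm\sqrt\eta\,\xi\},\qquad Q=yy^\top. \tag{9}$$
Here $A$ has bounded powers, $\eta>0$ is small, and $w$ is any scalar noise with $\mathbb Ew^2=1$. Thus $\Phi(P)=A^\top PA$. Put $h_t=y^\top A^t\xi$.

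**Lemma 6.** *For the problem (9) the following hold.*

*(i) If $f=\sum_tf_tz^t$ is analytic near the closed unit disc and $|f|\le1$ on that disc, then $p_0\ge\min\{1,\eta|\sum_tf_th_t|^2\}$.*

*(ii) Let $\ell\ge1$, let $W\succeq Q$ be invariant, and let $a_0=1,a_1,\dots,a_\ell>0$. A quadratic IBC with these $a_t$ exists for every $\gamma\le1$ with*
$$\gamma>\eta\max\Big\{\frac{h_0^2}{a_0},\dots,\frac{h_{\ell-1}^2}{a_{\ell-1}},\frac{\|A^\ell\xi\|_W^2}{a_\ell}\Big\}.$$

*Proof.* (i) By Lemma 5, a quadratic standard certificate with $\gamma<1$ yields an invariant $P\succeq yy^\top$ with $\eta\|\xi\|_P^2\le\gamma$. The matrix $A$ induces a contraction on the Hilbert space $\mathbb C^n/\ker P$ with norm $\|\cdot\|_P$. Von Neumann's inequality [16] states that $\|f(T)\|\le\sup_{|z|\le1}|f(z)|$ for every Hilbert space contraction $T$. Hence
$$\Big|\sum_tf_th_t\Big|=|y^\top f(A)\xi|\le\|f(A)\xi\|_P\le\|\xi\|_P .$$

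(ii) Let $Y_1,Y_2\succeq0$, let $x$ be a vector, and let $\beta>\max_ix^\top Y_ix$. Then some $P\succeq Y_1,Y_2$ has $x^\top Px\le\beta$. This is trivial if $x=0$. Otherwise take $P=\beta xx^\top/\|x\|^4+N\Pi$, where $\Pi$ projects onto $x^\perp$. By the Schur complement criterion, this works for large $N$.

Set $P_\ell=W/a_\ell$. For $t=\ell-1,\dots,0$, obtain $P_t$ by applying this observation to $Q/a_t$, $A^\top P_{t+1}A$ and $x=A^t\xi$. If the slack at each step is small enough, then $\mathcal B_t=a_tx^\top P_tx$ is the required IBC. ∎

### 5.1. A Delay Line

**Theorem 4 (The sum bound, up to an additive one).** *For $\ell\ge1$ and $n\ge\ell+1$,*
$$(1+G_{\ell-1})^2\le\Gamma^{\rm sum}(n,\ell)\le(1+G_{\ell-1})^2+1 .$$

*Proof.* Only the lower bound remains. Let $\xi_0,\dots,\xi_\ell$ be the standard basis of $\mathbb R^{\ell+1}$. Put $A\xi_j=\xi_{j+1}$ for $j<\ell$ and $A\xi_\ell=\xi_\ell$, and take $\xi=\xi_0$ and $y=\xi_\ell$. Then $h_t=0$ for $t<\ell$ and $h_t=1$ for $t\ge\ell$.

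For $\varepsilon>0$, the form
$$x^\top Wx=(1+\varepsilon)\Big(\sum_{j\le\ell}x_j\Big)^2+(1+1/\varepsilon)\,\ell\sum_{j<\ell}x_j^2$$
is invariant, dominates $x_\ell^2$, and equals $1+\varepsilon$ at $A^\ell\xi$. Apply Lemma 6(ii) with $a_t=1$ for $t<\ell$ and $a_\ell=N$. This gives $p_\ell^{\rm sum}\le\eta(1+\varepsilon)(\ell+N)/N$. Letting $N\to\infty$ and $\varepsilon\to0$, we get $p_\ell^{\rm sum}\le\eta$.

The polynomial $K$ in (7) has positive, strictly decreasing coefficients. By the Eneström–Kakeya theorem it has no zero in the closed unit disc. So $g(z)=z^{\ell-1}K(1/z)/K(z)$ is analytic there, has modulus one on the circle, and has $g(1)=1$. The sum $\sum_{t<\ell}g_t$ is the mean of $gz^{1-\ell}K^2=|K|^2$ over the circle, which is $G_{\ell-1}$.

Take $f(z)=g(z)(z-\lambda)/(1-\lambda z)$ with $0<\lambda<1$. Then $f(1)=1$, and $f_t\to-g_t$ for each fixed $t$ as $\lambda\to1$. Therefore
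$$\sum_tf_th_t=f(1)-\sum_{t<\ell}f_t\longrightarrow1+G_{\ell-1}.$$
Lemma 6(i) gives $p_0\ge\eta(1+G_{\ell-1})^2$ for small $\eta$. ∎

Suppose $w$ equals $\eta^{-1/(2\ell)}$ with probability $\eta^{1/\ell}$ and is zero otherwise. Then this system fails with probability exactly $\eta$, so $p_\ell^{\rm sum}$ is the true failure probability.

### 5.2. A System with Many Time Scales

The second family has $J$ time scales, with about $M$ states on each.

**Lemma 7.** *For integers $J\ge1$ and $M\ge2$ there are a real matrix $A$ of size at most $3MJ$ with spectral radius below one, real vectors $\xi$ and $y$, and a function $f$ as in Lemma 6(i), such that*
$$\sum_tf_th_t\gtrsim J,\qquad\sup_th_t^2\lesssim\frac1M,\qquad\sum_{t\ge4M4^J}h_t^2\lesssim\frac1M .$$

*Proof.* **Construction.** Let $\lambda_j=1-2^{-j}$ and $\sigma=2^{-J}$, and put
$$\Theta(z)=\prod_{j=1}^J\frac{z-\lambda_j}{1-\lambda_jz},\qquad H(z)=-\frac{(z^2-1)^2\,\Theta'(z)\,\Theta(z)^{M-1}}{4(1-\lambda_Jz)(z-\lambda_J)} .$$
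The singularity at $\lambda_J$ is removable because $M\ge2$, and $H$ is finite at infinity. Its poles lie at the points $1/\lambda_j$ and have total order at most $(M+1)J+1$.

A companion realization therefore gives $H(z)=y^\top(I-zA)^{-1}\xi=\sum_th_tz^t$. Here $A$ has size at most $(M+1)J+2\le3MJ$, and its eigenvalues are among $0,\lambda_1,\dots,\lambda_J$. We take $f=\Theta^M$.

**Values on the circle.** Write $\Theta(e^{i\phi})=e^{i\psi(\phi)}$ with $\psi$ continuous and odd, and let $D_j=1-2\lambda_j\cos\phi+\lambda_j^2$. Since $\psi'=z\Theta'/\Theta$ at $z=e^{i\phi}$,
$$H(e^{i\phi})=\chi\,\psi'\,e^{iM\psi},\qquad\chi=\frac{\sin^2\phi}{D_J},\qquad\psi'=\sum_j\frac{1-\lambda_j^2}{D_j}.$$
On $[0,\pi]$ we have $D_j\asymp(2^{-j}+\phi)^2$. Consequently,
$$\psi'\asymp\frac1{\sigma+\phi},\qquad-\psi''=\sum_j\frac{2\lambda_j(1-\lambda_j^2)\sin\phi}{D_j^2}\gtrsim\frac{\sin\phi}{(\sigma+\phi)^3},\qquad\chi\asymp\frac{\sin^2\phi}{(\sigma+\phi)^2}. \tag{10}$$
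The upper bound on $\psi'$ follows by summing geometric series. The lower bounds on $\psi'$ and $-\psi''$ come from a single term with $2^{-j}\asymp\sigma+\phi$. In particular, $\psi'$ is decreasing on $[0,\pi]$.

Also $1/\chi=1+\big((\lambda_J-\cos\phi)/\sin\phi\big)^2$, and the fraction is increasing on $(0,\pi)$. Thus $\chi$ is unimodal and takes values in $[0,1]$.

**First estimate.** By Parseval's identity and (10),
$$\sum_tf_th_t=\frac1\pi\int_0^\pi\chi\psi'\,d\phi\gtrsim\int_\sigma^1\frac{d\phi}{\phi}=J\ln2 .$$

**Second estimate.** With $g=M\psi-t\phi$ we have
$$h_t=\frac1\pi\operatorname{Re}\int_0^\pi\chi\psi'e^{ig}\,d\phi .$$
Split $[0,\pi]$ into the intervals $I_1=\{M\psi'\ge2t\}$ and $I_3=\{M\psi'\le t/2\}$, and the interval $I_2$ between them. Some of these may be empty.

On each of $I_1$ and $I_3$, the function $u=\psi'/g'=1/(M-t/\psi')$ is monotone. It satisfies $|u|\le2/M$ on $I_1$ and $|u|\le2\psi'/t\le1/M$ on $I_3$. The integrand equals $-i\chi u\,(e^{ig})'$, and $\chi$ has variation at most $2$. Integration by parts gives
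$$\Big|\int_{I_j}\chi\psi'e^{ig}\,d\phi\Big|\lesssim\sup_{I_j}|u|\lesssim\frac1M,\qquad j=1,3. \tag{11}$$

On $I_2$ we use van der Corput's lemma [15, Chapter VIII, §1.2]. It states that if $g$ is real and smooth with $|g''|\ge L$ on an interval, and $\zeta$ is smooth there, then the integral of $\zeta e^{ig}$ over that interval has modulus $\lesssim L^{-1/2}(\sup|\zeta|+\operatorname{Var}\zeta)$.

If $I_2$ is nonempty, then $t\ge1$; put $s=M/t$. By (10), $\sigma+\phi\asymp s$ on $I_2$. Hence $\sin\phi\le C_0s$ there, for an absolute constant $C_0$. For $j\ge0$, the part of $I_2$ where $2^{-j-1}C_0s<\sin\phi\le2^{-j}C_0s$ consists of at most two intervals. On each of them, (10) gives
$$|g''|\gtrsim M2^{-j}s^{-2},\qquad\sup(\chi\psi')+\operatorname{Var}(\chi\psi')\lesssim4^{-j}s^{-1}.$$
The variation bound uses that $\chi$ is unimodal and $\psi'$ is monotone. Each such interval contributes $\lesssim2^{-3j/2}M^{-1/2}$. Summing over $j$ and adding (11) gives $|h_t|\lesssim M^{-1/2}$.

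**Third estimate.** We have $\psi'\le\psi'(0)\le2^{J+2}$. If $t\ge4M4^J$, then $t\ge8M2^J$, so $I_3=[0,\pi]$. The first inequality in (11) then gives $|h_t|\lesssim2^J/t$. The sum of the squares over these $t$ is $\lesssim1/M$. ∎

**Theorem 5 (The maximum bound, up to constant factors).** *There is an absolute constant $c_*>0$ such that for all $n,\ell\ge1$,*
$$c_*\,n\min\{n,\ln(1+\ell/n)\}\le\Gamma^{\max}(n,\ell)\le100\,n\min\{n,\ln(1+\ell/n)\}.$$

*Proof.* The upper bound is in Theorem 2. Suppose that $3MJ\le n$ and $4M4^J\le\ell$, and take the system of Lemma 7. The matrix $W=\sum_t(A^t)^\top QA^t$ is invariant, dominates $Q$, and satisfies $\|A^\ell\xi\|_W^2=\sum_{t\ge\ell}h_t^2$. For small $\eta$, Lemma 6 with all $a_t=1$ gives $p_\ell^{\max}\lesssim\eta/M$ and $p_0\gtrsim\eta J^2$. Hence
$$\Gamma^{\max}(n,\ell)\gtrsim MJ^2 .$$

It remains to choose $M$ and $J$. We always have $\Gamma^{\max}\ge1$, because repeating a standard certificate gives an IBC with the same maximum bound. Also $n\min\{n,\ln(1+\ell/n)\}\le\min\{n^2,\ell\}$. So we may assume $n\ge6$ and $\ell\ge96$.

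If $\ell\le16n$, take $J=1$ and $M=\lfloor\ell/48\rfloor\ge2$. Both constraints hold, and $MJ^2\gtrsim\ell$.

If $\ell>16n$, take
$$J=\big\lfloor\min\{n/6,\ \log_4(\ell/n)-1\}\big\rfloor\ge1,\qquad M=\lfloor n/(3J)\rfloor\ge2 .$$
Then $3MJ\le n$ and $4M4^J\le n4^{J+1}\le\ell$. Finally, $MJ^2\ge nJ/6\gtrsim n\min\{n,\ln(1+\ell/n)\}$. ∎

## 6. Conclusion

For quadratic templates and symmetric linear safety problems, we determined how much interpolation can improve a standard certificate. With the sum bound, the largest gain over all dimensions is asymptotic to $\pi^{-2}\ln^2\ell$. With the maximum bound, the gain has order $n\min\{n,\ln(1+\ell/n)\}$. In this setting, no choice of multiplicative noise, length or induction depth takes the gain of these bounds beyond $100n^2$.

We did not determine the best constant in Theorem 1(a). In particular, we do not know whether noise can force a factor larger than $(2n-1)^2$, the value that corresponds to Feron's noise-free example. Our upper bounds do not apply to nonlinear systems such as the case studies of [1], and Example 1 shows that they fail for general initial sets and for templates of degree four.
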